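# TOKEN BOUNDARIES CAN SEPARATE ONE-LAYER TRANSFORMER WIDTH ON TASKS WITH LOGARITHMIC COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two tokenizers with identical vocabulary, length, and token-length histogram can require very different Transformer widths. The known separation is a communication effect: the task is expensive across some cut of the raw input, and one tokenizer pays that cost in advance. We show that polynomial separations also occur on tasks with $O(\log n)$ deterministic communication across every cut. Our results concern exact computation by one layer, read at a public final token, with width $m$, $H$ heads, and precision $p$. For the two-bit tokenizers $\tau_{AB}$ and $\tau_{BC}$ of Anonymous (2026), we construct a task that has width $2^{O(\sqrt{\log n})}$ under $\tau_{AB}$, with three heads and logarithmic precision, but needs $mHp\ge n^{1/4-\varepsilon}$ under $\tau_{BC}$, whatever the readout. In fixed-point arithmetic the bound assumes $Hp\le K\log n$, for any constant $K$ chosen before the task. In real arithmetic with values bounded by $2^p$ and attention-output margin $2^{-p}$, it holds for any number of heads. With tokens of $O(\log n)$ bits, the fixed-point gap at constant head count and logarithmic precision reaches its largest possible order: constant width against $\Omega(n)$. The main tool is a zero-sum theorem for finite abelian groups.

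## 1 INTRODUCTION

Suppose a string $a_1b_1c_1\cdots a_nb_nc_n$ is accepted exactly when $(a,b)$ appears on a public list of polynomially many pairs. However the coordinates are divided between two parties, the task costs $O(\log n)$ bits: one party names a list entry consistent with its share, or reports that none exists. Can it still matter whether a Transformer reads the blocks as $[a_ib_i][c_i]$ or as $[a_i][b_ic_i]$?

Anonymous (2026) introduced these matched tokenizers, $\tau_{AB}$ and $\tau_{BC}$, and separated constant one-layer width from $\Omega(n/\log n)$ on set intersection. Their lower-bound certificate is the communication complexity of the task across a cut, minus the communication needed to form the tokens. They note that it need not determine minimum width. This leaves open whether it at least detects every large difference between two matched tokenizers.

It does not. We give list-membership tasks on which the certificate yields only constant width, while moving the boundaries changes the required width by a polynomial factor.

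The mechanism is geometric. In an accepted pair, $b$ marks the points of a halfspace, and $a$ marks those that also lie in a second halfspace. A few sums certify $b$. Once $a_i\le b_i$ is known for all $i$, a few more certify $a$. Under $\tau_{AB}$ that inequality is token-local. Under $\tau_{BC}$, attention must in effect certify an intersection of two halfspaces from sums over $a$ alone, and we prove that this takes polynomially many bits.

### 1.1 Contributions

1. **A zero-sum certificate.** We give a spectral condition on a family of words that forces every short additive sketch to confuse a member with a nonmember. It transfers to one-layer attention with arbitrary readout.
2. **A polynomial gap for two-bit tokens.** The tokenizers $\tau_{AB}$ and $\tau_{BC}$ separate $mHp=n^{o(1)}$ from $mHp\ge n^{1/4-\varepsilon}$ on a task with $O(\log n)$ communication across every cut. The lower bound covers fixed-point models with $Hp\le K\log n$ and real models with bounded values and a margin.
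3. **The largest possible gap for longer tokens.** With a matched vocabulary of polynomial size, another such task separates constant width from $mHp=\Omega(n\log n)$ in fixed-point arithmetic, with no restriction on heads.

## 2 RELATED WORK

The closest work is Anonymous (2026), whose tokenizers and matching requirements we adopt. Its lower bounds use the partition simulation of Bhattamishra et al. (2024), which extends an argument of Sanford et al. (2023). Bechler-Speicher et al. (2026) separate graph tokenizations that are not segmentations of a common string.

Kozachinskiy (2024) replaces communication by the VC dimension of the task matrix across a cut. For our tasks that dimension is also $O(\log n)$, since every such matrix has polynomially many distinct rows and columns. Hsu (2026) proves one-layer lower bounds for parity, which has constant communication, by restricting the readout. We leave the readout unrestricted.

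Our hard pattern comes from sign-rank theory. Forster (2002) bounded sign-rank spectrally, and Razborov & Sherstov (2010) extended the method to weighted matrices. Bun et al. (2019) showed that intersection can increase sign-rank quasipolynomially. Bun & Juvekar (2026) obtained an increase from $\Theta(d)$ to $2^{\Theta(d)}$ on matrices of order $2^{\Theta(d^2)}$. We claim no new sign-rank bound. Lemma 4 is a variant of the smooth witness of Bun et al., derived here from a theorem of Sherstov (2013).

Sign-rank does not directly bound our models, because a word can have a unique sum without maximizing any linear function of that sum. Theorem 1 bridges this gap. It uses Fourier positivity, as in Kuperberg et al. (2017), and a deletion step in the spirit of Dunagan & Vempala (2004). Our two-bit upper bound uses the argument of Chow (1961) that a halfspace is determined by its low-order sums.

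## 3 FORMAL SETUP

### 3.1 Tasks, tokenizers, and cuts

A task is a total Boolean function $F$ of $x=a_1b_1c_1\cdots a_nb_nc_n$. The fields are single bits except in Section 5.3. The tokenizers are

$$\tau_{AB}(x)=(a_1b_1,c_1,\ldots,a_nb_n,c_n),\qquad \tau_{BC}(x)=(a_1,b_1c_1,\ldots,a_n,b_nc_n).$$

Each is followed by a public final token, so $N=2n+1$. We write $\log$ for $\log_2$.

Let $\mathrm{CC}_P(F)$ denote deterministic communication complexity across a partition $P$ of the raw bits. The certificate of Anonymous (2026) bounds $m(p+\log N)H$ below by a constant times a quantity that is at most $\max_P\mathrm{CC}_P(F)$. If this maximum is $O(\log n)$, the certificate gives no more than $mH=\Omega(1)$, under any tokenizer.

### 3.2 Transformer model

A model has one attention layer and is read at the final token. The query there is fixed, so each head is specified by a score $\ell_j$ and a value $v_j\in\mathbb R^m$ at each position $j$. In lower bounds, these are arbitrary functions of the token and its position, and the readout is an arbitrary function of the head outputs. This covers residual connections and position-wise normalization. Parameters may depend on $n$.

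**Fixed-point models.** For an integer $Q\ge N$, scores and value coordinates are multiples of $1/Q$ in $[-Q,Q]$, and $p=\lceil\log(2Q^2+1)\rceil$. Write $\lfloor\cdot\rfloor_Q$ for rounding down to a multiple of $1/Q$. A head computes

$$M=\max_j\ell_j,\quad E_j=\lfloor e^{\ell_j-M}\rfloor_Q,\quad Z=\sum_jE_j,\quad y=\sum_j\big\lfloor\lfloor E_j/Z\rfloor_Q\,v_j\big\rfloor_Q.\tag{1}$$

This follows the stabilized, round-down arithmetic of Anonymous (2026). Our constructions use their choice $Q=N^{12}$.

**Real models.** Softmax is exact, scores are arbitrary reals, and values lie in $[-2^p,2^p]^m$, where $p\ge\log N$. To compute $F$, the model must give every accepted input and every rejected input head outputs that differ by more than $2^{-p}$ in some coordinate.

### 3.3 Dispersed families

Let $0<\delta\le1$. A family $z^1,\ldots,z^q\in\{0,1\}^q$, with repetitions allowed, is *$\delta$-dispersed* if some real matrix $W$ with rows $W_1,\ldots,W_q$ satisfies

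$$\delta\le(2z^u_j-1)W_{uj}\le1,\qquad \sum_{u'}\langle W_u,W_{u'}\rangle^2\le4q^2$$

for all $u,j$. Thus the words become nearly orthogonal after a bounded reweighting of their signs. For any set $R$ of rows, the submatrix $W_R$ obeys the Frobenius-norm bound

$$\|W_R^\top W_R\|_F=\|W_RW_R^\top\|_F\le2q\sqrt{|R|}.\tag{2}$$

## 4 A ZERO-SUM LOWER-BOUND CERTIFICATE

**Theorem 1 (Sketch collision).** *There is an absolute $c_0>0$ with the following property. Let $z^1,\ldots,z^q$ be $\delta$-dispersed, and let $R,I\subseteq[q]$ satisfy $|R|\ge q^{3/4}$ and $|I|\ge q/2$. Let $(g_j)_{j\in I}$ be elements of a finite abelian group $G$ with*

$$1+\ln|G|\le c_0\,\delta^{4/3}q^{1/4}.$$

*Then there are $u\in R$ and a word $z$ outside the family, equal to $z^u$ off $I$, such that*

$$\sum_{j\in I}z_jg_j=\sum_{j\in I}z^u_jg_j.$$

Pigeonholing produces collisions somewhere in the cube, but need not produce one at any of $q$ prescribed words. We flip the coordinates of a member at random. After some coordinates are deleted, the characters of $G$ that matter have angle vectors in a space of dimension $O(1+\ln|G|)$. Dispersion lets us choose flip probabilities whose drift vanishes on this space. Those characters then contribute nonnegatively to the probability that the sum is unchanged. Appendices A.1 and A.2 contain the proof.

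### 4.1 Transfer to attention

**Proposition 1 (Width certificate).** *Let $z^1,\ldots,z^q$ be $\delta$-dispersed, with $q\ge16$, and let $n=sq$. Suppose the $a$-strings of the inputs accepted by $F$ are exactly the concatenations $z^{u_1}\cdots z^{u_s}$. Then*

$$mHp\ge c_1\,\delta^{4/3}q^{1/4}$$

*for every real model computing $F$ from $\tau_{BC}$, and for every such fixed-point model with $Hp\le(s/8)\log q$. The constant $c_1>0$ is absolute.*

Fixed-point attention becomes additive once each head's $M$ and $Z$ are fixed. Having $s$ segments ensures that many words survive this conditioning. In the real case we instead freeze the positions with unusually high scores. See Appendix A.3.

## 5 ENDPOINT SEPARATIONS WITH LOGARITHMIC COMMUNICATION

### 5.1 Construction

Let $q=2^k$, and index a segment of $q$ blocks by $t\in\mathbb F_2^k$. For an odd integer $r$, choose frequencies $\omega_l\in\mathbb F_2^k$ and signs $\epsilon_l\in\{\pm1\}$ for $l\le2r$. Put

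$$\xi_l(t)=\epsilon_l(-1)^{\omega_l\cdot t},\qquad X(t)=\sum_{l\le r}\xi_l(t),\qquad Y(t)=\sum_{l>r}\xi_l(t).$$

Neither sum is ever zero. Define

$$\beta(t)=\mathbf 1[X(t)>0],\qquad \alpha(t)=\mathbf 1[X(t)>0\text{ and }Y(t)>0].$$

An input has $s$ segments, so $n=sq$. The task $F_n^{\mathrm{shift}}$ ignores $c$. It accepts when every segment $j$ has a shift $u_j\in\mathbb F_2^k$ such that

$$a_{j,t}=\alpha(t+u_j),\qquad b_{j,t}=\beta(t+u_j)\qquad\text{for all }t.$$

**Proposition 2 (Dispersed shifts).** *Fix $\varepsilon>0$. For all large $k$, there are $r=2^{O_\varepsilon(\sqrt k)}$, frequencies, and signs for which the $q$ shifts of $\alpha$ are $q^{-\varepsilon/2}$-dispersed.*

Appendix A.4 proves this. We use these choices from now on.

**Theorem 2 (Two-bit separation).** *Fix $0<\varepsilon<1/4$ and $K\ge1$. Let $s=\lceil9K\rceil$ and $n=s2^k$, with $k$ sufficiently large. Then:*

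1. *every raw partition $P$ has $\mathrm{CC}_P(F_n^{\mathrm{shift}})\le s\log n+1$, by a single message in either direction;*
2. *under $\tau_{AB}$, three heads, $p=O(\log n)$, and width $2^{O_{\varepsilon,K}(\sqrt{\log n})}$ suffice in both arithmetics, and the fixed-point readout is a constant-depth ReLU network whose number of units obeys the same bound;*
3. *under $\tau_{BC}$, every real model, and every fixed-point model with $Hp\le K\log n$, needs $mHp\ge n^{1/4-\varepsilon}$; and*
4. *exchanging $a$ and $c$ in the task exchanges the roles of the tokenizers.*

### 5.2 Communication and endpoint bounds

At most $q^s$ pairs $(a,b)$ are accepted. The sender names one that agrees with its bits, or reports that none does. In the first case the receiver learns all the sender's $a$- and $b$-bits, and in the second it rejects. This proves item 1.

For item 2, three heads attend to the token types `01`, `11`, and `10`, and sum the positional codes $\xi_l$. Shifting a segment changes these sums only by predictable signs. Appendix A.5 shows that the sums decide the task.

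For item 3, large $k$ gives $K\log n\le(s/8)\log q$. Propositions 1 and 2 then yield

$$mHp\ge c_1q^{1/4-2\varepsilon/3}\ge n^{1/4-\varepsilon}.$$

No argument depends on the order of the data positions, which gives item 4.

The same proof with $s=k$ gives one task family that works against all constant head counts and all $p=O(\log n)$ at once. Its communication is $O(\log^2n)$.

### 5.3 Longer tokens

Let $n=2^k$, with $a_i,c_i\in\{0,1\}^k$ and $b_i\in\{0,1\}^{3k}$. Both tokenizers have active vocabulary $\{0,1\}^k\cup\{0,1\}^{4k}$ and emit $n$ tokens of each length. Read $b_i$ as an integer. Given a table $w:\{0,\ldots,n^3-1\}\to\{0,1\}^k$, let $F_n^w$ accept when

$$b_i=b_1+i-1\quad\text{and}\quad a_i=w(b_i)\qquad\text{for all }i.$$

An accepted input is a correctly numbered excerpt from $w$.

**Theorem 3 (Maximal separation).** *For every sufficiently large $n=2^k$, there is a table $w$ such that:*

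1. *every raw partition $P$ has $\mathrm{CC}_P(F_n^w)\le3\log n+1$;*
2. *under $\tau_{AB}$, a fixed-point model with two heads, constant width, and $p=O(\log n)$ computes $F_n^w$; and*
3. *under $\tau_{BC}$, every fixed-point model computing $F_n^w$ has $mHp=\Omega(n\log n)$.*

Appendix A.6 gives the proof. At constant $H$ and $p=O(\log n)$, the lower bound is $m=\Omega(n)$. No task on this domain needs more with unrestricted embeddings and readout: place each token's index in a coordinate reserved for its position, and attend uniformly.

## 6 SCOPE AND LIMITATIONS

The results concern exact computation in one layer. They do not address training or average-case accuracy. The pattern in Theorem 2 is obtained probabilistically, and the table in Theorem 3 by counting. The fixed-point bound in Theorem 2 restricts $Hp$, and its real counterpart requires a margin. We do not claim that the exponent $1/4$ is optimal. Our results are consistent with the theorems of Anonymous (2026) and limit what their certificate can detect.

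## 7 CONCLUSION

Moving token boundaries can change one-layer width polynomially even when the task is cheap across every cut. Consequently, no certificate bounded by a polynomial in the task's cut complexities detects all polynomial gaps between matched tokenizers. It remains open whether tokens of constant length can separate polylogarithmic from polynomial width on such a task.

## REFERENCES

Anonymous. Token boundaries and the width of shallow Transformers. Submission to ICLR 2027, 2026.

M. Bechler-Speicher, G. Yehudai, G. Harari, C. Sanford, A. Globerson, and J. Bruna. Lost in tokenization: Fundamental trade-offs in graph tokenization for Transformers. arXiv:2605.22471, 2026.

S. Bhattamishra, M. Hahn, P. Blunsom, and V. Kanade. Separations in the representational capabilities of Transformers and recurrent architectures. *NeurIPS*, 2024.

M. Bun and M. Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.

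M. Bun, N. S. Mande, and J. Thaler. Sign-rank can increase under intersection. arXiv:1903.00544, 2019.

C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68, 2004.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.

G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. *Geometric and Functional Analysis*, 27, 2017.

A. A. Razborov and A. A. Sherstov. The sign-rank of AC$^0$. *SIAM Journal on Computing*, 39, 2010.

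C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of Transformers. *NeurIPS*, 2023.

A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42, 2013. Theorem numbers follow arXiv:0910.1862.

## A COMPLETE PROOFS AND CONSTRUCTIONS

### A.1 Characters with small angles

Assume the hypotheses of Theorem 1, and set

$$B=1+\ln|G|,\quad L_0=60B/\delta,\quad D=\lfloor1250B\rfloor+1,\quad L=4D^2L_0,$$

$$\eta=\sqrt{200BL/q},\qquad \eta_0=\eta/(2D).$$

Both $\eta^2$ and $\eta_0^2L_0^2$ are $O(B^4/(\delta^3q))$. Since $1\le B\le c_0\delta^{4/3}q^{1/4}$, a sufficiently small absolute $c_0$ ensures

$$\eta\le1,\quad \eta_0L_0\le1,\quad \frac{2(1250B)^{3/2}}{q^{3/8}}\le\frac{\delta^2}4,\quad \frac{\delta q}{24}-B>\ln q.\tag{3}$$

For $J\subseteq I$, the *angle vector* of a character $\chi$ is the $\theta\in(-\pi,\pi]^J$ with $\chi(g_j)=e^{\mathrm i\theta_j}$. On this interval, $\theta_j^2/5\le1-\cos\theta_j\le\theta_j^2/2$. Unmarked norms are Euclidean.

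**Lemma 1 (Deletion).** *There is $J\subseteq I$ with $|J|\ge q/4$ on which every angle vector with $\|\theta\|^2\le L$ has $\|\theta\|_\infty\le\eta$.*

**Proof.** Put

$$d_j(\chi)=1-\operatorname{Re}\chi(g_j),\qquad f_J(\chi)=\exp\Big(-\frac1L\sum_{j\in J}d_j(\chi)\Big),\qquad \rho_J=\sum_\chi f_J(\chi).$$

Then $1\le\rho_J\le|G|$. Choose $J\subseteq I$ maximizing $\ln\rho_J+4B|J|/q$. Comparison with $I$ gives $|I|-|J|\le q/4$.

Write $f=f_J$, and draw $\chi$ with probability $f(\chi)/\rho_J$. For $j\in J$, Jensen's inequality and comparison with $J\setminus\{j\}$ give

$$\mathbb E\,d_j(\chi)\le L\ln(\rho_{J\setminus\{j\}}/\rho_J)\le4BL/q.$$

Let $\varphi$ be a character whose angle vector satisfies $\|\theta\|^2\le L$, so that $f(\varphi)\ge e^{-1/2}$. The identity $\cos(x+y)+\cos(x-y)=2\cos x\cos y$ implies

$$f(\chi\varphi)f(\chi\varphi^{-1})\ge f(\chi)^2f(\varphi)^2.$$

For each $\chi$, one of the two factors on the left is therefore at least $f(\chi)f(\varphi)$. Since $d_j(\chi)=|1-\chi(g_j)|^2/2$, the triangle inequality gives $d_j(\varphi)\le2d_j(\chi)+2d_j(\chi\varphi^{\pm1})$ for either sign. Hence

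$$d_j(\varphi)f(\varphi)f(\chi)\le2d_j(\chi)f(\chi)+2\sum_\pm d_j(\chi\varphi^{\pm1})f(\chi\varphi^{\pm1}).$$

Summing over $\chi$ and dividing by $\rho_J$ yields $d_j(\varphi)f(\varphi)\le24BL/q$. Thus $\theta_j^2\le120\sqrt e\,BL/q\le\eta^2$. □

Fix this $J$. Call a character and its angle vector *major* if $\|\theta\|^2\le L_0$. Let $U\subseteq\mathbb R^J$ be the real span of the major vectors.

**Lemma 2 (Flat span).** *Every major vector has $\|\theta\|_\infty\le\eta_0$. Moreover, $\dim U\le1250B$, and*

$$\|v\|_\infty^2\le(1250B/q)\|v\|^2\qquad(v\in U).\tag{4}$$

**Proof.** An integer combination of angle vectors is itself an angle vector whenever its sup norm is below $\pi$.

Let $\theta$ be major, so $\|\theta\|_\infty\le\eta$. Suppose $1\le l<2D$ and $\|l\theta\|_\infty\le\eta$. Then $(l+1)\theta$ has sup norm at most $2\eta<\pi$ and squared norm at most $L$. Lemma 1 improves its sup norm to $\eta$. Induction gives $\|\theta\|_\infty\le\eta/(2D)$.

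Now let $U'$ be spanned by at most $D$ major vectors. Given $v\in U'$, round its coefficients to the nearest integers. The resulting integer combination $v'$ satisfies

$$\|v-v'\|\le D\sqrt{L_0}/2,\qquad \|v-v'\|_\infty\le\eta/4.$$

Suppose $\|v\|\le D\sqrt{L_0}$ and $\|v\|_\infty\le2$. Then $v'$ is an angle vector with $\|v'\|^2\le L$, so Lemma 1 gives $\|v\|_\infty\le5\eta/4<2$. The assumption $\|v\|_\infty\le2$ can be dropped, since a vector violating it could be scaled down to sup norm exactly $2$. Homogeneity now gives (4) on $U'$.

Applying (4) to the columns of the orthogonal projection onto $U'$ bounds each diagonal entry by $1250B/q$. Taking the trace gives $\dim U'\le1250B<D$. So there are no $D$ independent major vectors, and we may take $U'=U$. □

### A.2 Proof of Theorem 1

Extend the vectors of $U$ by zero to $\mathbb R^q$, and let $\Pi$ be the orthogonal projection onto $U$. By Cauchy–Schwarz and (2),

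$$\frac1{|R|}\sum_{u\in R}\|\Pi W_u\|^2\le\frac{\|\Pi\|_F\,\|W_R^\top W_R\|_F}{|R|}\le2q\sqrt{\frac{1250B}{|R|}}.$$

By (3) and (4), some $u\in R$ has $\|\Pi W_u\|_\infty\le\delta/2$. For $j\in J$, put

$$\sigma_j=2z^u_j-1,\qquad \lambda_j=\sigma_j(W_u-\Pi W_u)_j/3\in[\delta/6,1/2].$$

Every major $\theta$ satisfies $\sum_{j\in J}\lambda_j\sigma_j\theta_j=0$.

Form $A\subseteq J$ by including each $j$ independently with probability $\lambda_j$. Fourier inversion gives

$$\Pr\Big[\sum_{j\in A}\sigma_jg_j=0\Big]=\frac1{|G|}\sum_\chi\prod_{j\in J}\big(1-\lambda_j+\lambda_je^{\mathrm i\sigma_j\theta_j}\big).\tag{5}$$

The squared modulus of the $j$th factor is

$$1-2\lambda_j(1-\lambda_j)(1-\cos\theta_j)\le e^{-\delta\theta_j^2/30}.$$

The products belonging to non-major characters therefore have total modulus at most $|G|e^{-\delta L_0/60}=1/e$.

For a major character the linear phase vanishes, so its product equals

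$$\prod_{j\in J}\mathbb E\exp\big(\mathrm i\sigma_j\theta_j(\mathbf 1_A(j)-\lambda_j)\big).$$

Each factor has real part at least $\cos1>1/2$. Its imaginary part has absolute value at most $|\theta_j|^3/6$, because $\mathbf 1_A(j)-\lambda_j$ has mean zero and $|\sin x-x|\le|x|^3/6$. The argument of the product thus has absolute value at most

$$\sum_j|\theta_j|^3/3\le\eta_0L_0/3<\pi/2.$$

So every major character contributes a nonnegative real part, and the trivial character contributes $1$. It follows that (5) is at least $(1-1/e)/|G|\ge e^{-B}$.

Any one set $A$ has probability at most $(1-\delta/6)^{|J|}\le e^{-\delta q/24}$. By (3), more than $q$ sets have zero sum. Flipping $z^u$ on $A$ changes its sketch by $-\sum_{j\in A}\sigma_jg_j$. Hence more than $q$ words share that sketch and agree with $z^u$ off $I$. One of them lies outside the family. □

### A.3 Proof of Proposition 1

In a fixed-point model, call $\nu=(M_h,Z_h)_{h\le H}$ the *normalizers* of an input. They take at most $2^{2Hp}$ values.

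**Lemma 3 (Additive sketch).** *For a fixed-point model, there is an abelian group $G$ with $|G|\le2^{8mHp}$ and, for each attained $\nu$, there are maps $\Gamma_j^\nu$ from tokens to $G$ with the following property. If $x$ has normalizers $\nu$, and $x'$ has the same sum $\sum_j\Gamma_j^\nu(\mathrm{token}_j)$, then $x$ and $x'$ have the same output. Each $\Gamma_j^\nu(\mathrm{token})$ is determined by $Q$, $\nu$, and that token's scores and values at position $j$.*

**Proof.** For each head, record $\mathbf 1[\ell_j>M]$ and $\mathbf 1[\ell_j=M]$. If $\ell_j\le M$, also record $QE_j$ and $Q$ times the $j$th summand of $y$ in (1), computed from the prescribed $M,Z$. Otherwise record zeros in those places.

This gives $H(m+3)$ integers of magnitude at most $Q^2$. Two sums over $N\le Q$ positions are equal exactly when they agree modulo $2Q^3+1\le2^{2p}$. Take $G=\mathbb Z_{2Q^3+1}^{H(m+3)}$.

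Equal sums show, in order, that $x'$ has the same $M$, the same $Z$, and the same $y$ as $x$ in every head. □

Suppose $mHp<c_1\delta^{4/3}q^{1/4}$, with $c_1$ sufficiently small. For each tuple in $[q]^s$, fix an accepted input with the corresponding $a$-string.

**Fixed-point case.** Since $2^{2Hp}\le q^{s/4}$, at least $q^{3s/4}$ tuples share their normalizers $\nu$. In some segment these tuples take a set $R$ of at least $q^{3/4}$ values. Under $\tau_{BC}$, each $a$-bit of that segment is a token. Put $g_j=\Gamma^\nu_j(1)-\Gamma^\nu_j(0)$ at these $q$ positions.

Theorem 1 gives $u\in R$ and a nonmember $z$ with the same sum as $z^u$. Take one of these tuples having $u$ in that segment, and replace $z^u$ by $z$ in its input. The task rejects the new input, but Lemma 3 says the model's output is unchanged. This is a contradiction.

**Real case.** Use the tuples $(u,1,\ldots,1)$ and the $a$-positions of the first segment. Let $\ell_h^*(u)$ be the largest score that head $h$ gives these positions on $z^u$. Let $M_h$ be the $\lceil q/(2H)\rceil$th smallest of these $q$ numbers. Define

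$$R=\{u:\ell_h^*(u)\ge M_h\text{ for all }h\},\qquad R_h=\{u:\ell_h^*(u)\le M_h\}.$$

Then $|R|\ge q/2\ge q^{3/4}$ and $|R_h|\ge q/(2H)$.

Let $f_h$ count the positions at which some bit has score above $M_h$ in head $h$. All words indexed by $R_h$ use the other bit there. Let $v$ carry their common signs at these positions and zeros elsewhere. By (2),

$$|R_h|\delta^2f_h^2\le\|W_{R_h}v\|^2\le2q\sqrt{|R_h|}\,f_h.$$

Thus $\sum_hf_h\le3H^{3/2}\sqrt q/\delta^2\le q/2$, by the assumed bound on $mHp$. On a set $I$ of at least $q/2$ positions, both bits therefore have score at most $M_h$ in every head $h$.

Put $\zeta=2^{-2p}/(4q)$. For each position in $I$, each bit, and each head, record the integer vector

$$\big\lfloor\zeta^{-1}e^{\ell_j-M_h}(1,v_j)\big\rfloor.$$

Its entries are $O(q2^{3p})$. Equality of sums can thus be tested in a group with $\ln|G|=O(mHp)$. Take $g_j$ to be the difference of the records for bits $1$ and $0$. Theorem 1 gives $u\in R$ and a nonmember $z$, equal to $z^u$ off $I$, with the same sum.

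Scale the softmax numerator and denominator of head $h$ by $e^{-M_h}$. On the accepted input the denominator is at least $1$, since $u\in R$. Replacing $z^u$ by $z$ changes the denominator and each numerator coordinate by at most $q\zeta$. Each output coordinate has magnitude at most $2^p$, so it changes by at most

$$\frac{q\zeta(1+2^p)}{1-q\zeta}<2^{-p}.$$

The task rejects the new input, which contradicts the margin. □

### A.4 Proof of Proposition 2

Let $f(x,y)=1$ if $x,y>0$, and $f(x,y)=-1$ otherwise. Write $g_+=\max(g,0)$ and $g_-=\max(-g,0)$.

We use the following result of Sherstov (2013, Theorem 1.10): a real polynomial that strictly sign-represents the AND of two majorities on disjoint sets of $\mu$ bits has degree $\Omega(\log\mu)$.

It follows that for each $d\ge1$ there is an odd $\mu=2^{O(d)}$ such that no bivariate $P$ of total degree at most $2d$ has $fP>0$ throughout the grid $\mathcal O$ of odd integer pairs in $[-\mu,\mu]^2$. By Gordan's alternative (Sherstov, 2013, Theorem 2.2), some probability distribution on $\mathcal O$ has $\mathbb E[fP]=0$ for all such $P$. Under it, $\mathbb E|P|=2\,\mathbb E(fP)_-$. A point $(x_0,y_0)$ of largest mass therefore satisfies, for all such $P$,

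$$|P(x_0,y_0)|\le2(\mu+1)^2\max_{\mathcal O}(fP)_-.\tag{6}$$

**Lemma 4 (Bounded witness).** *There is an absolute $C$ such that, for $d\ge1$ and odd $r\ge2^{Cd}$, some $\Psi:\{\pm1\}^r\times\{\pm1\}^r\to\mathbb R$ satisfies*

$$\frac{2^{-Cd^2}}r\le f(X,Y)\Psi\le1,\qquad \sum_{S,S'}\widehat\Psi(S,S')^4\le\binom r{d+1}^{-1}.$$

*Here $X,Y$ are the coordinate sums of the two arguments, and $\widehat\Psi$ denotes Fourier–Walsh coefficients under the uniform distribution.*

**Proof.** Put $T=\mu(d+1)$ and $h=\lfloor\sqrt r/(5T)\rfloor$. For large $C$ we have $h\ge1$, and so $h\ge\sqrt r/(10T)$.

Fix $\iota,\iota'\in\{\pm1\}$, and let $\mathcal E$ be the event $(X,Y)\equiv(\iota,\iota')\pmod4$. Given $P$ of degree at most $d$ in each variable, put

$$\widetilde P(x,y)=P(4hx+\iota,\,4hy+\iota').$$

Let $\rho$ be the maximum of $(f\widetilde P)_-$ over nonzero integers $x,y\in[-T,T]$. Each corresponding point $(4hx+\iota,4hy+\iota')$ has the signs of $(x,y)$, lies in $\mathcal E$, and has coordinates of magnitude at most $\sqrt r$. Its binomial probability is $\Omega(1/r)$. Hence

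$$\mathbb E[(fP)_-\mathbf 1_{\mathcal E}]=\Omega(\rho/r).\tag{7}$$

Apply (6) to $\widetilde P(ix,jy)$ for $1\le i,j\le d+1$. This gives $|\widetilde P(ix_0,jy_0)|\le2(\mu+1)^2\rho$. The nodes $ix_0$ are distinct integers in $[-T,T]$, so their Lagrange basis polynomials are bounded by $(T+|x|)^d$. The same holds for the nodes $jy_0$. Since $|(X-\iota)/(4h)|\le5T|X|/\sqrt r$, interpolation gives

$$|P(X,Y)|\le2(\mu+1)^2(d+1)^2T^{2d}\rho\,\Big(1+\frac{5|X|}{\sqrt r}\Big)^d\Big(1+\frac{5|Y|}{\sqrt r}\Big)^d.$$

Khintchine's inequality gives $(\mathbb E|X|^d)^{1/d}\le\sqrt{dr}$, so $\mathbb E[|P|\mathbf 1_{\mathcal E}]\le2^{O(d^2)}\rho$.

Let $V$ be the space of functions of $(X,Y)$ that agree, on each of the four residue classes, with a polynomial of degree at most $d$ in each variable. Put $\delta=2^{-Cd^2}/r$. Combining the last estimate with (7) and summing over classes gives, for large $C$,

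$$\mathbb E(fP)_-\ge\delta\,\mathbb E|P|\qquad(P\in V).\tag{8}$$

The compact convex set $\{\psi:\delta\le f\psi\le1\}$ must meet $V^\perp$. Otherwise, separation gives $P\in V$ with $\mathbb E[\psi P]>0$ throughout this set. But the minimum over the set is $\delta\,\mathbb E(fP)_+-\mathbb E(fP)_-$, which is nonpositive by (8). Choose $\psi$ in the intersection, and put $\Psi=\psi(X,Y)$.

If $|S|\le d$, the conditional expectation of the monomial on $S$ given $X$ is a polynomial in $X$ of degree at most $d$. If $|S|\ge r-d$, it is such a polynomial times the product of all $r$ signs, which is determined by $X$ modulo $4$. Hence $\widehat\Psi(S,S')=0$ unless one of $|S|,|S'|$ lies in $[d+1,r-d-1]$.

By symmetry, each nonzero coefficient is then repeated at least $\binom r{d+1}$ times. Parseval gives $\sum\widehat\Psi^2\le1$ and $\max\widehat\Psi^2\le\binom r{d+1}^{-1}$. These imply the bound on fourth powers. □

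**Choice of parameters.** Take $d=\lceil\gamma\sqrt k\rceil$, where $C\gamma^2=\varepsilon/4$. Let $r$ be the least odd integer that is at least

$$\max\{2^{Cd},\,(d+1)2^{k/(d+1)}\}.$$

Then $r=2^{O_\varepsilon(\sqrt k)}$ and $\binom r{d+1}\ge q$. For large $k$, also $2^{-Cd^2}/r\ge q^{-\varepsilon/2}$.

Choose all frequencies and signs independently and uniformly. Put $\phi(t)=\Psi(\xi_1(t),\ldots,\xi_{2r}(t))$ and $W_{u,t}=\phi(t+u)$. Lemma 4 gives the entrywise condition for dispersion. For every $u$,

$$\sum_{u'}\langle W_u,W_{u'}\rangle^2=\sum_{t_1,t_2,t_3}\phi(t_1)\phi(t_2)\phi(t_3)\phi(t_1+t_2+t_3).$$

Three distinct points of $\mathbb F_2^k$ are affinely independent. Their codes $\xi(t_i)$ are therefore independent and uniform, and the fourth code is their coordinatewise product. Such a term has expectation $\sum\widehat\Psi^4\le1/q$. There are at most $3q^2$ other terms, each at most $1$. The expected sum is thus at most $4q^2$, and some choice meets this bound. □

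### A.5 Aligned upper bound for Theorem 2

**Attention.** Put $Q=N^{12}$ and $\Lambda=\lceil13\ln N\rceil$, so that $e^{-\Lambda}$ rounds to zero. For $\kappa\in\{01,11,10\}$, head $\kappa$ gives score $0$ to the final token and to pair tokens $ab=\kappa$. Every other token receives score $-\Lambda$.

Values depend only on position and have $1+2rs$ coordinates. The final position has $1$ in the first coordinate. The pair position $(j,t)$ has $\xi_l(t)$ in coordinate $(j,l)$, for each $l\le2r$. All other entries are zero.

Let $n_\kappa$ count the tokens of type $\kappa$. The head outputs exactly $\lfloor1/(1+n_\kappa)\rfloor_Q\,(1,T_\kappa)$, where

$$T_{\kappa,j,l}=\sum_{t:\,a_{j,t}b_{j,t}=\kappa}\xi_l(t).$$

Its first coordinate determines $n_\kappa$.

**Acceptance test.** Use stars for these statistics on the input whose shifts are all zero. We claim that an input is accepted exactly when:

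- $n_\kappa=n_\kappa^*$ for all three types, where $n_{10}^*=0$; and
- each segment $j$ has a $u$ with $T_{\kappa,j,l}=(-1)^{\omega_l\cdot u}T^*_{\kappa,j,l}$ for $\kappa\in\{01,11\}$ and all $l$.

Necessity follows from $\xi_l(t+u)=(-1)^{\omega_l\cdot u}\xi_l(t)$. Conversely, the second condition gives

$$\sum_tb_{j,t}X(t+u)=\sum_{l\le r}(T^*_{01,j,l}+T^*_{11,j,l})=\sum_tX(t)_+.$$

The right side is the maximum of the left over binary $b$. Since $X$ never vanishes, the unique maximizer is $b_{j,t}=\beta(t+u)$.

Next, $n_{10}=0$ gives $a\le b$. Therefore

$$\sum_ta_{j,t}Y(t+u)=\sum_{l>r}T^*_{11,j,l}=\sum_t\beta(t)Y(t)_+.$$

This is the maximum subject to $a\le b$. It is attained only by $a_{j,t}=\alpha(t+u)$, which proves the claim.

**Readout.** Equality of a grid number $y$ with a grid constant $y^*$ is computed exactly by $Q\,\mathrm{ReLU}(1/Q-|y-y^*|)$, using a constant number of units. Such tests check the counts. Given correct counts, they also check that each pair $(T_{01,j,l},T_{11,j,l})$ is plus or minus its starred value, and they extract the sign when that value is nonzero.

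In each segment, the extracted sign bits must lie in a fixed $\mathbb F_2$-subspace of dimension at most $k$. This takes at most $2r$ parity checks on at most $k+1$ bits each, and each check takes $O(k)$ ReLU units. The model has width $O(rs)$, and its readout has constant depth and $O(rsk)$ units. All intermediate numbers lie on the grid.

**Real arithmetic.** The same heads output vectors within $2N^{-12}$ of $(1,T_\kappa)/(1+n_\kappa)$. Distinct statistics make these ideal vectors differ by at least $N^{-2}$ in some coordinate. The statistics decide the task, so $p=\lceil3\log N\rceil$ gives the required margin. □

### A.6 Proof of Theorem 3

**Communication.** At most $n^3$ pairs $(a,b)$ are accepted, so the protocol of Section 5.2 gives item 1.

**Upper bound.** At the $i$th pair position under $\tau_{AB}$, put

$$V_i=b_i-i+\mathbf 1[a_i\ne w(b_i)],\qquad V_i'=i-b_i.$$

Each is a token feature plus a position feature. The integer $\max_iV_i+\max_iV_i'$ is nonnegative, and it vanishes exactly on accepted inputs.

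Take $Q$ and $\Lambda$ as in Appendix A.5. The first head gives this position value $V_i$ and score $\Lambda(4n^4+nV_i+i)$. It gives all other positions score zero. The second head does the same with $V_i'$. For large $n$, all scores are in range. Each head has a unique top score, leading by at least $\Lambda$, so the outputs $y,y'$ are exactly the two maxima. The readout is $\mathrm{ReLU}(1-y-y')$.

**Lower bound.** Suppose a fixed-point model computes $F_n^w$ from $\tau_{BC}$. We use it to describe $w$.

First record $m,H,Q$ and the scores and values of all $n$ possible tokens at each of the $n$ positions holding an $a$-field. This takes $O(n^2mHp)$ bits.

Split $w$ into $n^2$ disjoint consecutive windows of length $n$. For each window, take its accepted input with $c=0$. Record its normalizers $\nu$ and the sum of the maps $\Gamma^\nu$ from Lemma 3 over the $a$-positions. Over all windows, this takes another $O(n^2mHp)$ bits.

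These records determine every window. A decoder can compute the sum for any candidate $a'$. If it matches the record, Lemma 3 shows that the model accepts $a'$ together with the window's $b$ and $c$. Correctness then forces $a'_i=w(b_i)$ for all $i$.

The decoder does not depend on $w$. There are $2^{kn^3}$ tables, so some table has no description shorter than $kn^3$ bits. For that table, every model satisfies $mHp=\Omega(kn)=\Omega(n\log n)$. □
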